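\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSg}{\bm{\Sigma}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\PL}{\mathbb{P}_L}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Price of an Unknown Density Generator: Second-Order Semiparametric Bounds for Complex Elliptically Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To first order, an unknown density generator costs nothing in the estimation of the mean and the shape of a Complex Elliptically Symmetric (CES) distribution: the Semiparametric Cram\'er-Rao Bound (SCRB) equals the bound for a known generator. This paper determines the cost that the first-order theory misses. We consider $L$ independent snapshots of fixed dimension and a smooth, identifiable parametrization. An estimator is measured by its \textit{deficiency}, that is, $L$ times the relative excess of its mean square error over the SCRB, averaged over the parameter with a smooth weight. The first part of the paper covers every class of generators that obeys uniform smoothness and moment conditions. We prove that the attainable deficiencies agree, up to bounded and lower-order terms, with the attainable risks in a one-dimensional problem: the estimation of the logarithmic derivative $\psi$ of the generator. The second part solves this problem, with exact constants, for compound-Gaussian data whose texture density is within a fixed factor of that of a $t$-distribution with shape $\lambda$. The minimax deficiency is asymptotic to $\ln^4L/(12\pi^4\lambda\inf E\{Q^2\psi^2\})$ when only the scatter matrix is parametrized, and to $\ln^3L/(3\pi^4\inf E\{Q\psi^2\})$ when only the mean is. Here $Q$ is the modular variate. For a ball of generators with $r\ge3$ derivatives, the deficiency has order $L^{3/(2r+1)}$. The results give the second-order term of the Semiparametric Stochastic CRB for direction finding.
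\end{abstract}

\section{Introduction}

Complex Elliptically Symmetric (CES) distributions are a standard model for heavy-tailed radar and array data \cite{Ollila}. Their mean and scatter matrix carry the parameters of interest, while their density generator $h$ is seldom known. Fortunati, Gini, Greco, Zoubir and Rangaswamy \cite{FGGZR} treated $h$ as an infinite-dimensional nuisance. They obtained the Semiparametric Cram\'er-Rao Bound (SCRB), a Semiparametric Slepian-Bangs (SSB) formula and a Semiparametric Stochastic CRB (SSCRB) for Direction of Arrival (DOA) estimation.

The question behind these bounds is how much accuracy is lost because $h$ is unknown. Once the scale is removed by fixing the determinant of the scatter matrix, the first-order answer is that nothing is lost \cite{Bickel,HP,FDO}. Knowing that the data are compound-Gaussian does not change the bound either \cite{DAF}. Rank-based estimators attain it at a generator chosen in advance \cite{HOP,FRP}. An estimator that attains it at every generator has to learn the generator, and the cost of learning appears only in the next term of the Mean Square Error (MSE). If $\mathrm{MSE}=\mathrm{SCRB}\,(1+D/L)$ with $L$ snapshots, then $D$ is essentially the number of snapshots lost. It is the \textit{deficiency} of Hodges and Lehmann \cite{HL}.

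For a scalar location parameter, Klaassen \cite{Klaassen} proved finite-sample limits to adaptation. Second-order losses of kernel-based adaptive estimators were computed in \cite{MP,LX}. Sharp second-order minimax results are available in Gaussian models: the partial linear model \cite{GH}, and the shift \cite{DGT} or the period \cite{Castillo} of a signal in white noise. In \cite{DGT,Castillo} the second-order term is the risk of estimating the derivative of the signal, and these papers are the closest precedents of ours. To our knowledge, no sharp result of this kind is available when the unknown function is the density of the data.

The aim of this paper is to provide such a result for the SSB model.
\begin{itemize}
\item Theorem \ref{th:main} holds for every smooth, identifiable parametrization and every \textit{regular} class of generators (Definition \ref{def:reg}). It converts any estimator of $\psi=h'/h$ into an estimator of the parameter, and conversely. The conversion preserves the risk, up to bounded and lower-order terms, at all generators at once.
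\item Theorem \ref{th:t} gives the minimax deficiency, with its exact constant, over nonparametric compound-Gaussian neighbourhoods of the $t$-distribution. It has order $\ln^4L$ for scatter parameters and $\ln^3L$ for mean parameters. Theorem \ref{th:adapt} attains the first of these without knowledge of the neighbourhood.
\item Proposition \ref{prop:smooth} shows that finite smoothness alone gives a deficiency that is a power of $L$. Thus the compound-Gaussian structure, which is worthless to first order, changes the order of the second term.
\end{itemize}
For compound-Gaussian data, estimating $\psi$ is an empirical Bayes problem. Polyanskiy and Wu \cite{PW} obtained logarithmic orders of magnitude for such problems in the Poisson and normal models. Theorem \ref{th:t} identifies the constants in a gamma model.

Throughout, the dimension is fixed and the MSE is averaged over the parameter with a fixed smooth weight, which removes superefficiency. The optimal estimators are obtained through a minimax theorem, and no claim is made about their computational cost.

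\textit{Notation}: Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm and $j$ is the imaginary unit. Dots denote derivatives with respect to the parameter $\bth$, and $\PL$ is the average over the $L\ge3$ snapshots. We write $\ln_+x=\max(\ln x,0)$. The relations $a\sim b$ and $a\asymp b$ mean that $a/b$ tends to one, or stays between two positive constants. The positive constants $c$ and $C$ may change from line to line. They may depend on the model and on the class of generators, but not on $L$, on $\bth$, on the particular generator or on a prior over generators. We write $X=O_*(a_L)$ if $E\{\|X\|^p\}\le C_pa_L^p$ for every $p\ge1$, with the same uniformity. Such bounds can be multiplied, and they are preserved by conditional expectation.

\section{A brief recap on the SSB formula and the two risks}
\label{sec:model}

\subsection{The model and its first-order bound}
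Let $\mb z_1,\dots,\mb z_L\in\mathbb C^N$ be independent, with probability density function (pdf) $h(Q(\bth))$, where
\[
Q(\bth)=(\mb z-\bmu(\bth))^H\bSg(\bth)^{-1}(\mb z-\bmu(\bth)),\qquad \det\bSg(\bth)=1 .
\]
A general scatter matrix is brought to this form by dividing it by $(\det\bSg)^{1/N}$ and absorbing the scale in $h$. We have $\mb z=\bmu+\sqrt Q\,\bSg^{1/2}\mb u$, where $\mb u$ is uniform on the complex unit sphere. The modular variate $Q$ is independent of $\mb u$ and has pdf $c_Nq^{N-1}h(q)$, with $c_N=\pi^N/\Gamma(N)$.

We assume throughout that $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, that $\bmu$ and the positive definite matrix $\bSg$ are of class $C^3$ near $\Theta$, and that
\begin{equation}\label{ident}
\|\bmu(\bth)-\bmu(\bth')\|+\|\bSg(\bth)-\bSg(\bth')\|\ge c\|\bth-\bth'\|,\qquad\bth,\bth'\in\Theta .
\end{equation}

\begin{definition}\label{def:reg}
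Let $\varepsilon=1$. If $\bmu$ is constant, $\varepsilon=0$ is also allowed. Put $y=\ln(\varepsilon+q)$ and $g_h(y)=\ln h(q)$. A class $\mathcal H$ of positive generators is \emph{regular} if every $g_h$ is of class $C^3$ and there is an envelope $F(y)=C(1+e^y)^\kappa$, $\kappa\ge0$, such that
\[
|g_h'|+|g_h''|+|g_h'''|\le F,\qquad \sup_{h\in\mathcal H}E_h\{(1+|Y|)^pF(Y)^p\}<\infty\quad\text{for all }p\ge1,
\]
where $Y=\ln(\varepsilon+Q)$.
\end{definition}

The Gaussian generator satisfies these conditions with $\kappa=1$. The $t$ generator satisfies them with $\kappa=0$, in which case only logarithmic moments are required.

The first three $\bth$-derivatives of $\ln(\varepsilon+Q(\bth))$ are bounded uniformly in $\mb z$. Hence those of the log-likelihood $\ell_h=\ln h(Q(\bth))$ are bounded on all of $\Theta$ by $CF(Y)$, with $Y$ evaluated at the true parameter.

Let $\psi_h=h'/h$. The score is $\mb s_h=\psi_h(Q)\dot Q$. The moments of $\mb u$ and the constraint on the determinant give
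\begin{equation}\label{cond}
E\{\dot Q\,|\,Q\}=\mb 0,\qquad E\{\dot Q\dot Q^T|\,Q\}=Q\mb M_1+Q^2\mb M_2,
\end{equation}
where, with subscripts on $\bmu$ and $\bSg$ denoting partial derivatives,
\[
[\mb M_1]_{i,k}=\frac2N\mathrm{Re}[\bmu_i^H\bSg^{-1}\bmu_k],\qquad
[\mb M_2]_{i,k}=\frac{\tr(\bSg^{-1}\bSg_i\bSg^{-1}\bSg_k)}{N(N+1)} .
\]
The information in one snapshot is therefore
\begin{equation}\label{ssb}
\mb I_h(\bth)=\alpha_1(h)\mb M_1+\alpha_2(h)\mb M_2,\qquad\alpha_k(h)=E_h\{Q^k\psi_h(Q)^2\}.
\end{equation}
This is the SSB formula of \cite{FGGZR}. Terms with index $1$ are omitted when $\bmu$ is constant.

The eigenvalues of $\mb I_h$ lie in a fixed interval $[c,C]$. The upper bound follows from the envelope. For the lower bound, $\mb M_1+\mb M_2$ is uniformly positive definite by \eqref{ident}, and the Cauchy-Schwarz inequality and an integration by parts give
\[
\alpha_k^{1/2}\ge-E_h\{Q\psi_h/(1+Q)\}\ge E_h\{(1+Q)^{-2}\}\ge c,\qquad k=1,2 .
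\]

Let $P_h$ denote expectation for one snapshot at $(\bth,h)$. By \eqref{cond}, $P_h\mb s_{\tilde h}=\mb 0$ for all $\bth$ and all $h,\tilde h\in\mathcal H$. Differentiating in $\bth$, as the envelope permits, we get
\begin{equation}\label{bartlett}
P_h\ddot\ell_{\tilde h}=-P_h(\mb s_{\tilde h}\mb s_h^T).
\end{equation}

\subsection{Deficiency and score risk}
The parameter of interest is $\bm\beta=\mb B\bth$, where $\mb B$ is a fixed $m\times d$ matrix of rank $m$. Its SCRB is $\mb C_h/L$, with $\mb C_h=\mb B\mb I_h^{-1}\mb B^T$. Put $\mb A_h=\mb B\mb I_h^{-1}$ and $\|\mb x\|_h^2=\mb x^T\mb C_h^{-1}\mb x$. Fix a $C^1$ pdf $\varrho$, compactly supported in the interior of $\Theta$, with $\int\|\nabla\varrho\|^2/\varrho<\infty$. The deficiency of an estimator $\hb$ is
\begin{equation}\label{defD}
D_L(\hb,h)=L\left(\frac Lm\int E_{\bth,h}\{\|\hb-\mb B\bth\|_h^2\}\varrho(\bth)d\bth-1\right).
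\end{equation}

The second risk belongs to an auxiliary problem in which the modular variates are observed directly. If $\hat\psi$ is a function estimated from $Q_1,\dots,Q_{L-1}$, its \textit{score risk} is
\begin{equation}\label{defR}
R_L(\hat\psi,h)=L\,E_h\left\{\big(\hat\psi(Q_L)-\psi_h(Q_L)\big)^2\big(w_1(h)Q_L+w_2(h)Q_L^2\big)\right\},
\end{equation}
\[
w_k(h)=\frac1m\int\tr(\mb C_h^{-1}\mb A_h\mb M_k\mb A_h^T)\varrho(\bth)d\bth .
\]
The weights satisfy $w_1\alpha_1+w_2\alpha_2=1$, so $R_L/L$ is a relative MSE. If only the scatter matrix depends on $\bth$, then $(w_1,w_2)=(0,1/\alpha_2)$. If only the mean does, then $(w_1,w_2)=(1/\alpha_1,0)$. In these two cases \eqref{defR} does not depend on the parametrization.

We denote by $D_L^*(\mathcal H)$ and $R_L^*(\mathcal H)$ the minimax values of \eqref{defD} and \eqref{defR}, over all measurable estimators.

\section{The second-order SCRB for a regular class of generators}
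\label{sec:main}

In this section we show that the two risks are interchangeable.

\begin{theorem}\label{th:main}
Let $\mathcal H$ be regular. There is a constant $C$ such that the following holds for all $L\ge3$ and $0<\eta\le1$.
\begin{enumerate}
\item For every $\hat\psi$ there is an estimator $\hb$ such that
\[
D_L(\hb,h)\le(1+\eta)R_L(\hat\psi,h)+C/\eta\qquad\text{for all }h\in\mathcal H .
\]
\item For every $\hb$ there is an estimator $\hat\psi$ such that
\[
R_L(\hat\psi,h)\le(1+\eta)D_L(\hb,h)+C/\eta\qquad\text{for all }h\in\mathcal H .
\]
\end{enumerate}
In particular,
\begin{equation}\label{equiv}
|D_L^*(\mathcal H)-R_L^*(\mathcal H)|\le C\Big(1+\sqrt{R_L^*(\mathcal H)}\Big).
\end{equation}
\end{theorem}

For a class with one element, $R_L^*=0$ and the minimax deficiency is bounded. Any growth of $D_L^*$ is therefore due to ignorance of the generator. The proof has four steps:
\begin{itemize}
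\item[\textit{A}.] Express the deficiency as a squared distance from the score.
\item[\textit{B}.] Show that any posterior on the generator concentrates.
\item[\textit{C}.] Compare the two Bayes risks.
\item[\textit{D}.] Remove the prior.
\end{itemize}

\subsection{The deficiency as a squared distance}
The idea of measuring second-order efficiency by the distance between an estimator and the score goes back to Rao \cite{Rao}. Put $\bD_h=\sqrt L\,\PL\mb s_h$ and
\[
\mb r=\sqrt L(\hb-\mb B\bth)-\mb A_h\bD_h,\qquad
\mathcal E_L(\hb,h)=\frac Lm\int E_{\bth,h}\{\|\mb r\|_h^2\}\varrho\,d\bth .
\]

\begin{lemma}\label{lem:pyth}
The risks $D_L$ and $\mathcal E_L$ are finite together, and then $|D_L-\mathcal E_L|\le C\sqrt{\mathcal E_L}$.
\end{lemma}

\begin{proof}
Both are finite exactly when $\hb$ is square integrable. By truncation we may take $\hb$ bounded. Let $\mb V=\mb A_h^T\mb C_h^{-1}$, so that $\tr(\mb V\mb B)=m$, and let $p_{\bth}$ be the joint pdf of the data. The $\bth$-divergence of $\varrho\,p_{\bth}\mb V(\hb-\mb B\bth)$ integrates to zero over $\bth$ and the data. This gives
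\[
\int E\{\bD_h^T\mb V\sqrt L(\hb-\mb B\bth)\}\varrho\,d\bth=m-\int\mathrm{div}(\varrho\mb V)E\{\hb-\mb B\bth\}d\bth ,
\]
where the divergence is taken column by column. Now $E\{\|\mb A_h\bD_h\|_h^2\}=m$ and $E\{\hb-\mb B\bth\}=L^{-1/2}E\{\mb r\}$. Expanding the square in \eqref{defD}, we obtain
\[
D_L=\mathcal E_L-\frac{2\sqrt L}m\int\mathrm{div}(\varrho\mb V)E\{\mb r\}d\bth .
\]
Since $\int\|\mathrm{div}(\varrho\mb V)\|^2/\varrho\le C$, the Cauchy-Schwarz inequality completes the proof.
\end{proof}

\subsection{Concentration of the posterior}
Let $\Pi$ be a prior with finite support $\mathcal H_0\subset\mathcal H$. Draw $h\sim\Pi$ and $\bth\sim\varrho$ independently, and then draw the data $\mb Z=(\mb z_1,\dots,\mb z_L)$. We need three first-order estimates, which are proved in the Appendix. Their constants do not depend on $\mathcal H_0$.

\begin{lemma}\label{lem:tech}
The following holds under every $(\bth,h)\in\Theta\times\mathcal H_0$.
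\begin{enumerate}
\item Let $U_h$ be the maximum of $|\PL\phi-P_h\phi|$ over all entries $\phi$ of $\mb s_{h_1}$, $\ddot\ell_{h_1}$ and $\mb s_{h_1}\mb s_{h_2}^T$, with $h_1,h_2\in\mathcal H_0$. Then $U_h=O_*(L^{-1/2})$.
\item With probability at least $1-CL^{-3}$, we have $\PL F(Y)\le C$ and $\max_{h_1\in\mathcal H_0}\|\bD_{h_1}\|\le C\sqrt{\ln L}$.
\item There is an estimator $\check\bth\in\Theta$, depending only on $\mathcal H_0$ and the data, such that $\mb t=\sqrt L(\check\bth-\bth)$ satisfies $\Pr\{\|\mb t\|>x\}\le Ce^{-cx^2}$.
\end{enumerate}
\end{lemma}

Let $\langle\cdot\rangle$ denote the posterior average over the generator, given $(\bth,\mb Z)$. Its weights are proportional to $\Pi(h)\prod_lh(Q_l)$, so they depend only on the modular variates. Let $\tilde h$ be a fresh draw from this posterior. Then $(\tilde h,\bth,\mb Z)$ has the same law as $(h,\bth,\mb Z)$, a fact known as the Nishimori identity \cite{Barbier}. We combine it with the score matching identity \cite{Hyv}.

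\begin{lemma}\label{lem:post}
Uniformly in $\Pi$,
\[
\mb I_{\tilde h}-\mb I_h=O_*(L^{-1/2}),\qquad\bD_{\tilde h}-\bD_h=O_*(L^{-1/4}),\qquad\PL(\ddot\ell_{\tilde h}-\ddot\ell_h)=O_*(L^{-1/4}).
\]
\end{lemma}

\begin{proof}
Both $U_h$ and $U_{\tilde h}$ are $O_*(L^{-1/2})$. Hence $P_h-P_{\tilde h}$ has this order on all the functions in Lemma \ref{lem:tech}(1).

Put $\mb T_h=-2\ddot\ell_h-\mb s_h\mb s_h^T$ and $\mb e=\mb s_{\tilde h}-\mb s_h$. By \eqref{bartlett}, $P_h\mb T_{\tilde h}=\mb I_h-P_h(\mb e\mb e^T)$. Therefore
\begin{align*}
(P_h-P_{\tilde h})\mb T_h&=\mb I_h-\mb I_{\tilde h}+P_{\tilde h}(\mb e\mb e^T),\\
(P_h-P_{\tilde h})\mb T_{\tilde h}&=\mb I_h-\mb I_{\tilde h}-P_h(\mb e\mb e^T).
\end{align*}
Both left sides are $O_*(L^{-1/2})$. Subtracting, the two positive semidefinite terms have this order. The first claim follows, and so does $\PL\|\mb e\|^2=O_*(L^{-1/2})$.

Given $\bth,h,\tilde h$ and the modular variates, the vectors $\mb e(\mb z_l)$ are independent, and they are centred by \eqref{cond}. The Marcinkiewicz-Zygmund inequality bounds the moments of $\bD_{\tilde h}-\bD_h$ by those of $(\PL\|\mb e\|^2)^{1/2}$. This is the second claim.

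Finally, \eqref{bartlett} gives $\PL(\ddot\ell_{\tilde h}-\ddot\ell_h)=-P_h(\mb e\mb s_h^T)+O(U_h)$. The third claim follows from the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Comparison of the Bayes risks}
Write $\tn{\mb X}^2=(L/m)E\{\|\mb X\|_h^2\}$, with expectation over $(h,\bth,\mb Z)$. A term of order $O_*(L^{-1/2})$ has bounded norm.

Call $\hat\psi$ \textit{clipped} if $(\varepsilon+q)|\hat\psi(q)|\le F(y)$. Clipping cannot increase $R_L$. Let $\hat\psi_l$ be the estimate at $Q_l$ computed from the other modular variates, and let $\hat\bD=L^{-1/2}\sum_l\hat\psi_l\dot Q_l$. For clipped $\hat\psi$, conditioning on the modular variates and using \eqref{cond} gives $\hat\bD=O_*(1)$ and
\begin{equation}\label{Rnorm}
\int R_L(\hat\psi,h)d\Pi=\tn{\mb A_h(\hat\bD-\bD_h)}^2 .
\end{equation}
The posterior mean $\hat\psi_l=\langle\psi_h(Q_l)\rangle$ is a clipped estimator, for which $\hat\bD=\bar\bD\triangleq\langle\bD_h\rangle$. Put
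\[
\rho=\tn{\mb A_h(\bar\bD-\bD_h)} .
\]

\begin{lemma}\label{lem:bayes}
The square roots of $\inf_{\hat\psi}\int R_L\,d\Pi$ and of $\inf_{\hb}\int\mathcal E_L\,d\Pi$ both lie in $[\rho-C,\rho+C]$. The upper bounds are attained by a clipped $\hat\psi$ and by a $\hb$ with values in $\mb B\Theta$.
\end{lemma}

\begin{proof}
\textit{Lower bounds.} Among all functions $\mb X$ of $(\bth,\mb Z)$, the norm $\tn{\mb X-\mb A_h\bD_h}$ is minimized by
\[
\langle\mb C_h^{-1}\rangle^{-1}\langle\mb C_h^{-1}\mb A_h\bD_h\rangle=\mb A_h\bar\bD+O_*(L^{-1/2}).
\]
The equality follows from the first claim of Lemma \ref{lem:post}. So this norm is always at least $\rho-C$.

The choice $\mb X=\sqrt L(\hb-\mb B\bth)$ gives the bound for $\mathcal E_L$. The choice $\mb X=\langle\mb A_h\rangle\hat\bD=\mb A_h\hat\bD+O_*(L^{-1/2})$ gives the bound for $R_L$, by \eqref{Rnorm}.

\textit{Upper bounds.} The posterior mean gives the bound for $R_L$. For $\mathcal E_L$ we have to imitate it without knowing $\bth$. For each $h_1\in\mathcal H_0$, let $\hat\bth_{h_1}$ be the projection onto $\Theta$ of the one-step estimator
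\[
\check\bth+\mb I_{h_1}(\check\bth)^{-1}\PL\mb s_{h_1}(\check\bth),
\]
and define
\begin{equation}\label{est}
\hb=\frac{\sum_{h_1}\Pi(h_1)\prod_lh_1(Q_l(\check\bth))\,\mb B\hat\bth_{h_1}}{\sum_{h_1}\Pi(h_1)\prod_lh_1(Q_l(\check\bth))} .
\end{equation}

By Taylor's formula and Lemma \ref{lem:tech}, $\sqrt L\,\PL\mb s_h(\check\bth)=\bD_h-\mb I_h\mb t+O_*(L^{-1/2})$ at the true generator. Since $\varrho$ is supported away from the boundary, the projection is active with probability $O(L^{-p})$ for every $p$. Hence
\[
\mb X_h\triangleq\sqrt L\,\mb B(\hat\bth_h-\bth)=\mb A_h\bD_h+O_*(L^{-1/2}).
\]
The same expansion holds for $\tilde h$. Lemma \ref{lem:post} then gives
\begin{equation}\label{meanvar}
\langle\mb X_h\rangle=\mb A_h\bar\bD+O_*(L^{-1/2}),\qquad
v\triangleq\big\langle\|\mb X_h-\langle\mb X_h\rangle\|^2\big\rangle=O_*(L^{-1/2}).
\end{equation}

Let $\Lambda_h=L\,\PL(\ell_h(\check\bth)-\ell_h(\bth))$. The normalized error of \eqref{est} is $\hat{\mb X}=\langle e^{\Lambda_h}\mb X_h\rangle/\langle e^{\Lambda_h}\rangle$. Apply the Cauchy-Schwarz inequality, then Jensen's inequality $\langle e^{\Lambda_h}\rangle^{-2}\le\langle e^{-2\Lambda_h}\rangle$, and then the exchangeability of $h$ and $\tilde h$:
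\begin{equation}\label{tilt}
\|\hat{\mb X}-\langle\mb X_h\rangle\|^2\le v\left(\frac{\langle e^{2\Lambda_h}\rangle}{\langle e^{\Lambda_h}\rangle^2}-1\right)\le v\,E\{\cosh(2T)-1\,|\,\bth,\mb Z\},
\end{equation}
where $T=\Lambda_{\tilde h}-\Lambda_h$. By Lemma \ref{lem:post},
\[
T=\mb t^T(\bD_{\tilde h}-\bD_h)+\tfrac12\mb t^T\PL(\ddot\ell_{\tilde h}-\ddot\ell_h)\mb t+O\big(L^{-1/2}\|\mb t\|^3\PL F\big)=O_*(L^{-1/4}).
\]

Moreover, $|\Lambda_{h_1}|\le\|\mb t\|\|\bD_{h_1}\|+C\|\mb t\|^2\PL F$ for every $h_1$. By Lemma \ref{lem:tech} there is a constant $C_0$ such that the event $\mathcal A=\{\max_{h_1}|\Lambda_{h_1}|\le C_0\ln L\}$ has probability at least $1-CL^{-3}$. This event is determined by $(\bth,\mb Z)$, and on it
\[
\cosh(2T)-1\le CT^2+L^{4C_0}1_{\{|T|>1\}} .
\]
The indicator is at most $|T|^k$ for every $k$, so the right side is $O_*(L^{-1/2})$. By \eqref{meanvar} and \eqref{tilt}, $E\{\|\hat{\mb X}-\langle\mb X_h\rangle\|^21_{\mathcal A}\}\le C/L$. Outside $\mathcal A$ the squared norm is at most $CL$, because $\Theta$ is bounded. Thus $\tn{\hat{\mb X}-\mb A_h\bar\bD}\le C$, and $\tn{\hat{\mb X}-\mb A_h\bD_h}\le\rho+C$.
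\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
We use Fan's minimax theorem \cite{Fan}. It allows us to exchange the minimum and the supremum of a function that is convex and lower semicontinuous in a variable from a compact convex set, and affine in a variable from a convex set.

The estimators with values in $\mb B\Theta$ form a convex, weak-$*$ compact subset of $L^\infty$. On this set, $\mathcal E_L(\cdot,h)$ is a squared Hilbert distance under an absolutely continuous law. It is therefore convex and weak-$*$ lower semicontinuous. The same holds for $R_L(\cdot,h)$ on the clipped estimators, after they are divided by their envelope.

Fix $\hat\psi$ and discard the generators at which its risk is infinite. By Lemma \ref{lem:bayes} and the inequality $(\sqrt x+C)^2\le(1+\eta)x+2C^2/\eta$,
\[
\sup_\Pi\min_{\hb}\int\big[\mathcal E_L(\hb,h)-(1+\eta)R_L(\hat\psi,h)\big]d\Pi\le C/\eta ,
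\]
where $\Pi$ ranges over the finitely supported priors. The minimax theorem yields one $\hb$ with $\mathcal E_L\le(1+\eta)R_L+C/\eta$ for all $h$. The same argument with the roles exchanged yields, for any $\hb$, one $\hat\psi$ with $R_L\le(1+\eta)\mathcal E_L+C/\eta$ for all $h$.

By Lemma \ref{lem:pyth}, $D_L\ge-C$, and each of $D_L$ and $\mathcal E_L$ is at most $1+\eta$ times the other plus $C/\eta$. Replacing $\eta$ by $\eta/3$ proves both statements. The choice $\eta=(1+R_L^*)^{-1/2}$ gives \eqref{equiv}. \qed

\section{Closed form expressions for compound-Gaussian data}
\label{sec:cg}

A compound-Gaussian generator has the form $h(q)=\pi^{-N}E\{\omega^Ne^{-\omega q}\}$, where $\omega>0$ is the inverse of the texture. We consider two classes.

For $\lambda>0$ and $A>1$, let $\mathcal T_{\lambda,A}$ contain the generators for which $\omega$ has a pdf
\begin{equation}\label{tclass}
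a(\omega)\,\omega^{\lambda-1}e^{-\omega}/\Gamma(\lambda),\qquad 1/A\le a\le A .
\end{equation}
No smoothness is required of $a$. The choice $a\equiv1$ gives the complex $t$-distribution $h_0(q)\propto(1+q)^{-N-\lambda}$.

For $K>2$, let $\mathcal C_K$ contain all the compound-Gaussian generators such that
\[
\sup_q|q\psi_h(q)|\le K,\qquad E\{\omega^{-1/K}+e^{\omega/K}\}\le K .
\]
Each $\mathcal T_{\lambda,A}$ is contained in $\mathcal C_K$ for large $K$.

These classes are regular, with $\varepsilon=1$ and $\kappa=0$. Indeed, each $h\in\mathcal C_K$ is analytic and uniformly bounded on $\mathrm{Re}\,q>-1/(2K)$. It satisfies $|h(q)|\le h(\mathrm{Re}\,q)$, as well as $h(q/2)\le2^Kh(q)$ for $q>0$. Tightness of $\ln\omega$ gives $h(1)\ge c$. Cauchy's formula then yields $|h^{(i)}(q)|\le C(1+q)^{-i}h(q)$ for $i\le3$. Finally, $E\{Q^{1/K}\}\le C$.

\begin{theorem}\label{th:t}
Let $\bar w_k=\sup\{w_k(h):h\in\mathcal T_{\lambda,A}\}$. As $L\to\infty$,
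\[
D_L^*(\mathcal T_{\lambda,A})\sim R_L^*(\mathcal T_{\lambda,A})\sim
\begin{cases}
\bar w_2\,\dfrac{\ln^4L}{12\pi^4\lambda}&\text{if }\bar w_2>0,\\[2ex]
\bar w_1\,\dfrac{\ln^3L}{3\pi^4}&\text{if }\bar w_2=0 .
\end{cases}
\]
\end{theorem}

\textit{Remark}: The theorem can be read as a second-order SSB formula. To leading order, the minimax deficiency is the one obtained, at the least favourable generator, by replacing $L\mb I_h$ with
\[
\Big(L\alpha_1-\frac{\ln^3L}{3\pi^4}\Big)\mb M_1+\Big(L\alpha_2-\frac{\ln^4L}{12\pi^4\lambda}\Big)\mb M_2 .
\]

\begin{theorem}\label{th:adapt}
Let $f_h$ be the pdf of $\ln Q$. For each $K$ there is a sequence of estimators such that, uniformly in $h\in\mathcal C_K$,
\begin{equation}\label{weyl}
D_L(\hb,h)\le(1+o(1))\frac{w_2(h)}{3\pi^4}\int_0^\infty\ln_+^3\big(Lf_h(x)\big)dx+O(\ln^3L)=O(\ln^4L).
\end{equation}
This one sequence attains the first value in Theorem \ref{th:t} on every $\mathcal T_{\lambda,A}\subset\mathcal C_K$ with $\bar w_2>0$.
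\end{theorem}

By Theorem \ref{th:main}, it is enough to prove the corresponding statements for the score risk.

\subsection{Upper bounds}
Away from the origin we use a sinc kernel, as is classical for analytic densities \cite{GL}. Here the kernel is localized, and its cutoff follows the local number of observations.

\begin{lemma}\label{lem:ker}
Let $f$ be the pdf of $L-1$ independent real observations. Alternatively, let the observations be positive, let $f$ be the odd extension of their pdf, and consider only $x\ge x_0>0$. Suppose that $f$ is analytic in the strip of half-width $\pi/2$ around the real axis and that, for each $b<\pi/2$,
\begin{equation}\label{strip}
|f(x+u+jv)|\le C_bf(x)e^{C|u|},\qquad u\in\mathbb R,\ |v|\le b .
\end{equation}
Then there is an estimator $\hat\phi(x)$ of $\phi(x)=f'(x)/f(x)$, with bounded error, such that
\[
Lf(x)E\{(\hat\phi(x)-\phi(x))^2\}\le\frac{1+o(1)}{3\pi^4}\ln^3(Lf(x))\qquad\text{if }Lf(x)\ge\ln^2L .
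\]
The estimator and the bounds depend on $f$ only through the constants in \eqref{strip}, and the bounds are uniform in $x$.
\end{lemma}

\begin{proof}
By Cauchy's formula, $f'$ also satisfies \eqref{strip}. Hence $|\phi(x)|\le C_1$ and $f(x+u)=f(x)(1+O(|u|))$ for $|u|\le1$. In particular, $f(x)\le C$.

Fix $b<\pi/2$ and a small $\eta>0$. Let $\hat n$ count the observations in $[x,x+1]$ among the first $\lfloor\eta L\rfloor$, and put
\[
\Omega=\frac{\ln(2+\hat n)}{2b},\qquad k_\Omega(u)=\frac{\sin\Omega u}{\pi u}\,e^{-u^2/2} .
\]
For $i=0,1$, let $\hat f_i$ be the average of $k_\Omega^{(i)}(x-X_l)$ over the remaining observations $X_l$. In the odd case, subtract the average of $k_\Omega^{(i)}(x+X_l)$. Let $\hat\phi$ be $\hat f_1/\hat f_0$ clipped to $[-C_1,C_1]$, or zero if $\hat f_0=0$.

Assume that $Lf(x)\ge\ln^2L$. By the Chernoff bound, $\hat n\asymp Lf(x)$ except with probability $2e^{-c\ln^2L}$. Condition on such a value. Then $2b\Omega=\ln(Lf(x))+O(1)\to\infty$.

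The mean of $\hat f_i$ is $(k_\Omega*f^{(i)})(x)$. By Fourier inversion, its bias is $-1/(2\pi)$ times the integral over $|\xi|>\Omega$ of the Fourier transform of $e^{-u^2/2}f^{(i)}(x-u)$. A shift of the contour bounds this transform by $Cf(x)e^{-b|\xi|}$. The squared bias is therefore at most $Cf(x)/L$.

By Plancherel's identity, $\int(k_\Omega^{(i)})^2\sim\Omega^{2i+1}/((2i+1)\pi)$. For fixed $\delta>0$ and $|u|\ge\delta$, we have $|k_\Omega^{(i)}(u)|\le C_\delta\Omega^ie^{-u^2/4}$. By \eqref{strip}, this range and the reflected term each contribute $O(\Omega^{2i}f(x))$ to the second moment of a summand. Letting $\delta$ tend to zero slowly,
\[
\mathrm{var}(\hat f_i)\le(1+o(1))\frac{f(x)\,\Omega^{2i+1}}{(2i+1)\pi(1-\eta)L} .
\]

Bernstein's inequality gives $\Pr\{|\hat f_0/f(x)-1|>\eta\}\le2e^{-cLf(x)/\Omega}$, which is smaller than any power of $1/L$. Outside this event,
\[
|\hat\phi-\phi|\le\frac{|\hat f_1-f'|+C_1|\hat f_0-f|}{(1-\eta)f} .
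\]
Thus $Lf\,E\{(\hat\phi-\phi)^2\}\le(1+o(1))(1-\eta)^{-3}\Omega^3/(3\pi)$. It remains to let $\eta\to0$ and $b\to\pi/2$ sufficiently slowly.
\end{proof}

\begin{lemma}\label{lem:origin}
There is an estimator of $\psi_h$ on $[0,1/2]$ such that, for $h\in\mathcal C_K$ and $q_0\le1/2$, the range $Q_L\le q_0$ contributes at most $C\sqrt{q_0}\ln^3L+C\ln L$ to $R_L$.
\end{lemma}

\begin{proof}
Let $p_k$ be the orthonormal polynomials for the weight $q^{N-1}$ on $[0,1]$. The coefficients of $h$ in this basis are $c_N^{-1}E\{p_k(Q)1_{\{Q\le1\}}\}$. They decay geometrically, because $h$ is analytic and bounded near $[0,1]$.

Estimate those with $k\le C\ln L$ by sample means. For large $C$, the resulting $\hat h$ and $\hat h'$ have biases $O(1/L)$. Since $h$ is bounded,
\[
\mathrm{var}(\hat h^{(i)}(q))\le CL^{-1}\sum_{k\le C\ln L}p_k^{(i)}(q)^2,\qquad i=0,1 .
\]
Put $\hat\psi=\hat h'/\max(\hat h,c)$, where $c\le h(1)$ on $\mathcal C_K$. Then $|\hat\psi-\psi_h|\le C(|\hat h'-h'|+|\hat h-h|)$, so the contribution to $R_L$ is at most
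\[
C+C\sum_{k\le C\ln L}\int_0^{q_0}q^N\big(p_k'(q)^2+p_k(q)^2\big)dq .
\]
For $k\ge1$, the polynomials $\tilde p_k=p_k'/\sqrt{k(k+N)}$ are orthonormal for the weight $q^N(1-q)$. They satisfy $\sqrt{q(1-q)}\,q^N(1-q)\tilde p_k(q)^2\le C$, uniformly in $k$ and $q$ \cite{NEM}. Hence $q^Np_k'(q)^2\le Ck^2q^{-1/2}$ for $q\le1/2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
For $q\le1/2$ use Lemma \ref{lem:origin}. For $q>1/2$ use Lemma \ref{lem:ker} in the variable $x=\ln q$. Here $f_h(x)=c_Ne^{Nx}h(e^x)$, and \eqref{strip} holds because
\[
|f_h(x+u+jv)|\le f_h(x)e^{(N+K)|u|}(\cos v)^{-K} .
\]
Since $q\psi_h=f_h'/f_h-N$, the weight in \eqref{defR} becomes $w_2+w_1e^{-x}$.

The function $\ln f_h$ is Lipschitz and $E\{Q^{1/K}\}\le C$, so $f_h(x)\le Ce^{-x/K}$ in this range. The points with $Lf_h<\ln^2L$ contribute at most $C\int_{-\ln2}^\infty\min(Lf_h,\ln^2L)dx=O(\ln^3L)$. The term in $w_1$ and the interval $[-\ln2,0]$ also contribute $O(\ln^3L)$. This proves \eqref{weyl} for $R_L$, and Theorem \ref{th:main} with $\eta=1/\ln L$ transfers it to $D_L$.

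On $\mathcal T_{\lambda,A}$ we have $f_h(x)\asymp e^{-\lambda x}$ for $x\ge0$. The integral in \eqref{weyl} is then asymptotic to $\ln^4L/(4\lambda)$.
\end{proof}

This also proves the upper bound of Theorem \ref{th:t} when $\bar w_2>0$. For the other case, and for the lower bounds, the suitable variable is $x\ge0$ defined by $1+q=\cosh x$. For $h\in\mathcal T_{\lambda,A}$,
\begin{equation}\label{laplace}
H(x)\triangleq h(\cosh x-1)=\frac1{\pi^N\Gamma(\lambda)}\int_0^\infty a(\omega)\,\omega^{N+\lambda-1}e^{-\omega\cosh x}d\omega .
\end{equation}
The transformed observations have pdf $f=JH$, where $J(x)=c_N(\cosh x-1)^{N-1}\sinh x$. Since $H'/H=\psi_h\sinh x$, the risk \eqref{defR} is $L$ times the MSE for $H'/H$, integrated against $f\,W_h\,dx$, with
\begin{equation}\label{weight}
W_h(x)=\frac{w_1(h)}{1+\cosh x}+w_2(h)\tanh^2\frac x2,\qquad\int_0^\infty\frac{dx}{1+\cosh x}=1 .
\end{equation}

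The function $f$ is odd. As $\mathrm{Re}\cosh(x+jv)=\cosh x\cos v$, it satisfies $|f(x+jv)|\le C_be^{-\lambda|x|}$ for $|v|\le b<\pi/2$. Also, $f(x)\asymp e^{-\lambda x}$ for $x\ge x_0>0$. So Lemma \ref{lem:ker} applies on $[x_0,\infty)$. Use Lemma \ref{lem:origin} below $q_0=\cosh x_0-1$. If $\bar w_2=0$, we obtain
\[
R_L^*(\mathcal T_{\lambda,A})\le\Big(\frac{\bar w_1}{3\pi^4}+C\sqrt{q_0}+o(1)\Big)\ln^3L .
\]
Letting $q_0\to0$ completes the upper bounds.

\subsection{Lower bounds}
We show that bounded perturbations of the texture pdf produce essentially all the oscillations that the above estimators retain.

\begin{lemma}\label{lem:inv}
Let $G$ be even, entire and real on $\mathbb R$, with Gaussian decay in the closed strip of half-width $\pi/2$. Then $G$ has the representation \eqref{laplace} with a real function $a_G$ in place of $a$, and
\[
\|a_G\|_\infty\le C\int_{\mathbb R}(\cosh u)^{N+\lambda}|G(u+j\pi/2)|du ,
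\]
where $C$ depends only on $N$ and $\lambda$.
\end{lemma}

\begin{proof}
The map $\cosh$ sends the strip onto the right half-plane and identifies only $x$ with $-x$. Thus $G(x)=\Phi(\cosh x)$, where $\Phi$ is analytic in the half-plane, is continuous up to its boundary and decays faster than any power.

By Laplace inversion, $\Phi(p)=\int_0^\infty e^{-\omega p}\varphi(\omega)d\omega$, where
\[
\varphi(\omega)=\frac1{2\pi}\int_{\mathbb R}e^{j\omega s}\Phi(js)ds
\]
is real and smooth, and vanishes for $\omega\le0$. All its derivatives vanish at zero. We may therefore subtract from $e^{j\omega s}$ its Taylor terms of degree less than $\gamma=N+\lambda-1>0$. The remainder is at most $C|\omega s|^\gamma$, so
\[
|\varphi(\omega)|\le C\omega^\gamma\int|s|^\gamma|\Phi(js)|ds .
\]
Take $a_G=\pi^N\Gamma(\lambda)\omega^{-\gamma}\varphi$, and substitute $js=j\sinh u=\cosh(u+j\pi/2)$.
\end{proof}

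We use the van Trees inequality \cite{GillLevit} in the following form. Let the coordinates of a parameter $\mb c$ be independent, with pdf $\tau^{-1}\cos^2(\pi c/(2\tau))$ on $[-\tau,\tau]$. Suppose that the model is smooth and that the Fisher matrix of one observation has eigenvalues at most $S$. Then any estimator of a smooth function $\phi(\mb c)$, based on at most $L$ observations, satisfies
\begin{equation}\label{vt}
E\{(\hat\phi-\phi(\mb c))^2\}\ge\frac{\|E\{\nabla\phi(\mb c)\}\|^2}{LS+\pi^2/\tau^2} .
\end{equation}

\subsubsection{The perturbations}
Fix $h_*\in\mathcal T_{\lambda,A}$ whose function $a_*$ stays at a positive distance from $1/A$ and $A$. Both $h$ and $h'$ are integrals of $a$ against kernels of constant sign, so $w_k$ is continuous under uniform convergence of $a$. Mixing with $a\equiv1$ shows that, for either $k$, we can take $w_k(h_*)$ arbitrarily close to $\bar w_k$.

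Fix $x_0>0$ and $0<\eta<1/4$. The function $J/H_*$ is increasing on $(0,\infty)$. On $[x_0,\infty)$, its logarithm and that of $W_*=W_{h_*}$ are Lipschitz, with a constant $C_*$. For $n\ge0$ let $x_n=x_0+n\delta$ and
\[
\chi_n(x)=\Pr\{x_n\le x-\sigma\zeta<x_{n+1}\},
\]
where $\zeta$ is a standard real Gaussian variable. Choose $\delta$, and then $\sigma$, so small that
\begin{equation}\label{window}
E\{e^{C_*(\delta+\sigma|\zeta|)}\}\le1+\eta
\end{equation}
and that $\chi_n\ge1-\eta$ on an interval $\mathcal U_n\subset[x_n,x_{n+1}]$ of length $(1-\eta)\delta$. The windows are entire, with $|\chi_n(u+jv)|\le e^{v^2/(2\sigma^2)}\chi_n(u)$. On the real line, $\sum_n(\chi_n(x)+\chi_n(-x))\le1$.

Let $e$ range over the functions $\sqrt{2/\delta}\cos\xi x$ and $\sqrt{2/\delta}\sin\xi x$, where $\xi$ is a positive multiple of $2\pi/\delta$. For each pair $i=(n,e)$ such that
\[
\xi\le\Xi_n\triangleq\big((1-\eta)\ln L-\lambda x_n\big)/\pi ,
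\]
define
\[
G_i(x)=\gamma_n\big[\chi_n(x)e(x)+\chi_n(-x)e(-x)\big],\qquad\gamma_n^2=\frac{H_*(x_n)}{J(x_n)}\asymp\exp(-(2N+\lambda)x_n) .
\]
There are $O(\ln^2L)$ such pairs. By Lemma \ref{lem:inv},
\[
\|a_{G_i}\|_\infty\le C\exp\big((\lambda x_n+\pi\xi)/2\big)\le CL^{(1-\eta)/2} .
\]
Take $\tau=L^{-1/2+\eta/4}$, so that $\sum_i|c_i|\|a_{G_i}\|_\infty\to0$. After normalization, $H_{\mb c}=H_*+\sum_ic_iG_i$ therefore defines a member of $\mathcal T_{\lambda,A}$ for large $L$. Uniformly in $\mb c$ and $x$, the normalizing constant, the ratio $H_{\mb c}/H_*$ and the ratio of the weights \eqref{weight} all tend to one.

\subsubsection{The Fisher matrix}
Given coefficients $t_i$, put $T_n=\sum_et_{(n,e)}e$. This function has period $\delta$, and its squared norm over one period is $\sum_et_{(n,e)}^2$. Since the windows sum to at most one, Jensen's inequality gives
\[
\int_0^\infty\Big(\sum_it_iG_i\Big)^2\frac J{H_*}dx\le\sum_n\int_{\mathbb R}\chi_nT_n^2\,\gamma_n^2\frac{|J|}{H_*}dx .
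\]
For every real $x$ we have $\gamma_n^2|J(x)|/H_*(x)\le\exp(C_*|x-x_n|)$. By \eqref{window}, the $\delta$-periodization of $\chi_n(x)\exp(C_*|x-x_n|)$ is at most $1+\eta$. So the right side is at most $(1+\eta)\sum_it_i^2$.

Normalization only centres the score. Hence \eqref{vt} holds with $S=1+\eta+o(1)$, and $\pi^2/\tau^2=o(L)$.

\subsubsection{The risk}
For each $x$, apply \eqref{vt} to $\phi(\mb c)=H_{\mb c}'(x)/H_{\mb c}(x)$. This function is uniformly bounded, so
\[
E\{\partial\phi/\partial c_i\}=\big[(1+o(1))G_i'(x)+O(1)G_i(x)\big]/H_*(x).
\]
Multiply \eqref{vt} by $L\,JH_*W_*$ and integrate in $x$. In the term $i=(n,e)$, keep only the interval $\mathcal U_n$. On this interval,
\[
G_i(x)=\gamma_n(\chi_n(x)\pm\chi_n(-x))e(x),\qquad\chi_n(x)\pm\chi_n(-x)\ge1-2\eta,\qquad\gamma_n^2J/H_*\ge1 .
\]
Also, $\int_{\mathcal U_n}(e')^2=(1-\eta)\xi^2+O(\xi)$. For large $L$, this term therefore contributes at least
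\[
W_*(x_n)\big[(1-C'\eta)\xi^2-O(1+\xi)\big],
\]
where $C'$ is an absolute constant.

For fixed $n$, the sum of $\xi^2$ over the admissible $e$ is $\delta\,\Xi_n^3/(3\pi)+O(1+\Xi_n^2)$. Summing over $n$, and enlarging $C'$, we find
\[
R_L^*(\mathcal T_{\lambda,A})\ge\frac{1-C'\eta-o(1)}{3\pi^4}\int_{x_0}^\infty\big((1-\eta)\ln L-\lambda x\big)_+^3W_*(x)dx .
\]
If $w_2(h_*)>0$, the integral is asymptotic to $w_2(h_*)(1-\eta)^4\ln^4L/(4\lambda)$. If $w_2(h_*)=0$, it is asymptotic to $w_1(h_*)(1-\eta)^3(1-\tanh(x_0/2))\ln^3L$. Let $\eta$ and $x_0$ tend to zero, and take the supremum over $h_*$. Together with the upper bounds and \eqref{equiv}, this proves Theorem \ref{th:t}. \qed

\subsection{Comparison with generators of finite smoothness}
Let $h_0$ be the $t$ generator and let $r\ge3$ be an integer. Let $\mathcal S_r$ contain the generators $h_0+G$ such that $G$ is supported in $[1,2]$, $\|G\|_{C^r}\le h_0(2)/2$ and $\int G(q)q^{N-1}dq=0$. This class is regular.

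\begin{proposition}\label{prop:smooth}
As $L\to\infty$, $D_L^*(\mathcal S_r)\asymp L^{3/(2r+1)}$.
\end{proposition}

\begin{proof}
By \eqref{equiv}, this reduces to the classical rate for the derivative of a pdf. Put $b=L^{-1/(2r+1)}$. On $[1,2]$, both $h$ and the weight in \eqref{defR} are bounded above and below. A kernel of order $r$ and bandwidth $b$ estimates $h$ and $h'$ there with MSE $O(b^{2r-2}+L^{-1}b^{-3})$. Hence $R_L^*\le Cb^{-3}$.

Conversely, take $G=\sum_ic_ib^{-1/2}q^{1-N}\varphi((q-q_i)/b)$. Here $\varphi$ is a smooth, compactly supported, nonzero function with zero integral, and the number of disjoint translates has order $1/b$. For $|c_i|\le\tau=cL^{-1/2}$, these perturbations belong to the class and have a bounded Fisher matrix. The squared $L^2$ norm of each $E\{\partial\psi/\partial c_i\}$ has order $b^{-2}$. So \eqref{vt} gives $R_L^*\ge cb^{-3}$.
\end{proof}

\section{The second-order SSCRB for array processing}

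Consider the random signal model of \cite{FGGZR}. The snapshots have zero mean, and their scatter matrix is proportional to $\mb A(\bm\nu)\bm\Gamma\mb A(\bm\nu)^H+\sigma^2\mb I_N$. Here $\mb A(\bm\nu)$ is the steering matrix, $\bm\nu$ collects the DOAs and $\mb I_N$ is the identity. Let $\bth$ consist of $\bm\nu$ and the real coordinates of $\bm\Gamma/\sigma^2$, and let $\mb B$ select $\bm\nu$.

If the steering vectors are of class $C^3$, the assumptions of Section \ref{sec:model} hold on a small ball around any point where $\bm\Gamma$ is positive definite and \eqref{ssb} is nonsingular. The matrix $\mb C_h/L$ is the SSCRB, and $w_2=1/\alpha_2$. By Theorem \ref{th:t}, the minimax value over $\mathcal T_{\lambda,A}$ of the averaged ratio of the MSE to the SSCRB is
\begin{equation}\label{doa}
1+\frac{1+o(1)}{12\pi^4\lambda\,\inf_h\alpha_2(h)}\,\frac{\ln^4L}L .
\end{equation}
As $A\to1$, the infimum tends to the value at the $t$-distribution, which is \cite{FGGZR}
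\[
\alpha_2(h_0)=\frac{N(N+1)(N+\lambda)}{N+\lambda+1} .
\]
The leading correction in \eqref{doa} does not depend on the array geometry, on the number of sources or on their powers. Over $\mathcal S_r$, the correction has the much larger order $L^{-(2r-2)/(2r+1)}$.

These are asymptotic statements. The constant in \eqref{doa} is small, so terms of lower order may dominate it at moderate $L$.

\section{Conclusion}
For regular classes of CES generators, the number of snapshots lost by not knowing the generator equals, up to bounded and lower-order terms, the risk of estimating its logarithmic derivative. We evaluated this number with exact constants on compound-Gaussian neighbourhoods of the $t$-distribution, for both terms of the SSB formula. It grows as a power of $\ln L$ there, and as a power of $L$ under finite smoothness alone. Two questions remain open: whether a simple algorithm attains these constants, and what the constants are for lighter-tailed textures.

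\appendix[Proof of Lemma \ref{lem:tech}]

\textit{Part 1.} Each function in the lemma is a sum of a bounded number of terms $b(\mb z)\gamma(Y)$. The function $b$ belongs to a fixed finite list of bounded functions, formed from the $\bth$-derivatives of $Y$, and $|\gamma|+|\gamma'|\le CF^2$.

Let $1_s$ be the indicator of $\{Y>s\}$ for $s\ge0$, and of $\{Y\le s\}$ for $s<0$. Writing $\gamma(Y)$ as $\gamma(0)$ plus the integral of $\gamma'$ gives
\begin{equation}\label{layer}
\sup_\gamma|(\PL-P_h)(b\gamma)|\le C|(\PL-P_h)b|+C\int F(s)^2|(\PL-P_h)(b1_s)|ds .
\end{equation}
For $p\ge2$, the Marcinkiewicz-Zygmund inequality bounds the $L^p$ norm of $(\PL-P_h)(b1_s)$ by $C_pL^{-1/2}(P_h1_s)^{1/p}$. By the moment condition, $F(s)^2(P_h1_s)^{1/p}\le C_p(1+|s|)^{-2}$. Minkowski's inequality proves the claim.

\textit{Part 2.} For the entries of $\mb s_{h_1}=g_{h_1}'(Y)\dot Y$, inequality \eqref{layer} holds with $F$ in place of $F^2$. Here $b$ is an entry of $\dot Y$, so it is centred given $Q$.

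Condition on the modular variates. By Hoeffding's inequality, $\sqrt L\,\PL(b1_s)$ has sub-Gaussian norm at most $C(\PL1_s)^{1/2}$. Put $M=\PL[(1+|Y|)^4F(Y)^2]$. Markov's inequality gives $F(s)(\PL1_s)^{1/2}\le C\sqrt M(1+|s|)^{-2}$. By the triangle inequality, $\max_{h_1}\|\bD_{h_1}\|$ has conditional sub-Gaussian norm at most $C(1+\sqrt M)$. The moment condition gives $M\le C$ with probability at least $1-CL^{-3}$, and the claim follows.

\textit{Part 3.} Let $\mathrm{dist}$ be the largest difference between two laws over the sets on which a real polynomial of degree at most two in $(\mathrm{Re}\,\mb z,\mathrm{Im}\,\mb z)$ is positive. These sets form a Vapnik-Chervonenkis class. Hence $\sqrt L\,\mathrm{dist}(\PL,P_{\bth,h})$ has a sub-Gaussian tail, with constants that depend only on $N$ \cite[Sec. 2.14]{VW}.

Let $\check\bth$ be the first component of a minimizer of $\mathrm{dist}(\PL,P_{\bth',h_1})$ over $\Theta\times\mathcal H_0$. It suffices to show that
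\begin{equation}\label{sep}
\mathrm{dist}(P_{\bth,h},P_{\bth',h_1})\ge c\|\bth-\bth'\| .
\end{equation}
Write $(\bmu,\bSg)$ and $(\bmu',\bSg')$ for the two pairs of parameters.

If $\bmu\ne\bmu'$, consider the half-space that contains $\bmu$ and whose boundary passes through $\bmu'$, orthogonally to $\bmu-\bmu'$. It has probability $1/2$ under the second law. Under the first it has probability at least $1/2+c\|\bmu-\bmu'\|$, because $\Pr\{Q\le C\}\ge1/2$ and a real coordinate of $\mb u$ has a positive pdf near zero.

If $\bSg\ne\bSg'$, let $\lambda_1>1>\lambda_2$ be the extreme generalized eigenvalues of $(\bSg,\bSg')$, with $\bSg'$-orthonormal eigenvectors $\mb v_1$ and $\mb v_2$. The set
\[
\{|\mb v_1^H(\mb z-\bmu')|^2>|\mb v_2^H(\mb z-\bmu')|^2\}
\]
has probability $1/2$ under the second law. Under the CES law with parameters $(\bmu',\bSg,h)$, its probability is
\[
\frac{\lambda_1}{\lambda_1+\lambda_2}\ge\frac12+c\|\bSg-\bSg'\| .
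\]
Moving the centre to $\bmu$ changes this probability by at most $C\|\bmu-\bmu'\|$, since $\alpha_1\le C$ whenever the mean is not constant. The two bounds and \eqref{ident} imply \eqref{sep}. \qed

\end{document}
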